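# A Short Proof of the Greedy Guarantee for Spread in a Dynamic Network

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Habiba and Berger-Wolf state that maximizing spread in a dynamic network is NP-hard, and that the greedy algorithm approximates the optimum within $1-1/e$, under the Independent Cascade and Linear Threshold models. We give a short proof for arbitrary dynamic networks. Activation attempts at different timesteps are independent, as those authors stipulate, which we take to mean that each attempt uses a fresh uniform threshold. The proof needs no live-edge graph and no equivalence between processes. It rests on the fact that polynomials with non-negative coefficients are closed under substitution. We also examine the reading in which each threshold is drawn only once. The guarantee then holds if the weights never decrease, but it is false in general, even with two timesteps.

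## 1 Introduction

In this paper we revisit the problem of choosing $k$ individuals from which to start a spread in a network whose contacts vary with time. Kempe, Kleinberg and Tardos [10] showed for static networks that the expected spread is submodular, so that the greedy bound of Nemhauser, Wolsey and Fisher [12] applies. Habiba and Berger-Wolf [7] adapted this argument to dynamic networks.

Their *live-edge* method is the shortest earlier route that we know. It designs a random graph for each model, proves that reachability in that graph has the same distribution as the spread, and then averages the submodularity of reachability. Other routes are longer. Mossel and Roch [11] treat more general threshold rules by coupling four processes, and Chen [2] does so with signed live-edge weights and a decision tree. Venkatramanan and Kumar [15] avoid live edges in the static Linear Threshold model, using a deletion recursion followed by a series of lemmas on self-avoiding paths.

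We replace all three live-edge steps by one substitution. The idea is to count the individuals who stay *inactive*. In both models, the probability of staying inactive for one more step is a polynomial with non-negative coefficients in the current indicators of inactivity. Substituting these polynomials into one another keeps the coefficients non-negative, and the greedy bound can be read off the result (Section 5). The only outside tool in that section is Hoeffding's inequality, used for sampling. Hardness is proved in Section 4.

The Linear Threshold model of [7] can be read in two ways. That paper declares successive attempts independent and selects its live edges anew at every timestep. Our main theorem adopts this model. However, it also writes a single threshold for each individual. If this threshold is drawn once and kept, submodularity fails, as Gayraud, Pitoura and Tsaparas showed [6] (see also [16]). Section 6 shows that the greedy guarantee itself then fails, so no proof exists for that reading in full generality. It also proves the guarantee for that reading when weights never decrease.

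Several ingredients have precedents. Our polynomial representation says that spread is a coverage function, which is known from the live-edge method [10, 14]. Its monomials correspond to the reverse reachable sets of Borgs *et al.* [1]. Following such sets backwards in time is the idea of duality for additive processes [8]. Composition of local rules is used for acyclic networks by Chen *et al.* [3], through a theorem on higher-order differences later simplified by Ressel [13]. Our contribution is the proof alone: in the variables used here, the required closure property is immediate.

## 2 Definitions and Preliminaries

### 2.1 Dynamic Network

**Definition 1** *A dynamic network is a sequence $G=\langle G_1,\dots,G_T\rangle$ of directed graphs without loops on a set $V=\{1,\dots,n\}$ of individuals.*

An undirected edge is a pair of opposite arcs. An individual absent at time $t$ is isolated in $G_t$, so changing populations are included.

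### 2.2 Models of Spread

A spread begins with a set $A_0=S$ of active individuals. Step $t$ uses $G_t$ to enlarge $A_{t-1}$ to $A_t$. Active individuals remain active and can influence others at every later step. We write
$$\sigma(S)=\mathbb E\,|A_T|.$$
The vector $y_t\in\{0,1\}^V$ records inactivity: $y_{t,v}=1$ exactly when $v\notin A_t$.

#### 2.2.1 Independent Cascade Model.

Each arc $(u,v)$ of $G_t$ has a probability $p^t_{uv}$, and $p^t_{uv}=0$ for all other pairs. At step $t$, each $u\in A_{t-1}$ activates each $v\notin A_{t-1}$ with probability $p^t_{uv}$. All trials are independent.

#### 2.2.2 Linear Threshold Model.

Each arc $(u,v)$ of $G_t$ has a weight $b^t_{uv}\ge0$, and $b^t_{uv}=0$ for all other pairs. We require $\sum_u b^t_{uv}\le1$ for all $v$ and $t$. At step $t$, an inactive $v$ becomes active if
$$\sum_{u\in A_{t-1}}b^t_{uv}\ \ge\ \theta_{t,v}.$$
Except in Section 6, the thresholds $\theta_{t,v}$ are independent and uniform on $(0,1]$.

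## 3 Problem Statement

The Dynamic Influence Maximization problem of [7] is the following.

**Given:** a dynamic network, its probabilities or weights, and an integer $1\le k\le n$.

**Find:** a set $S$ of $k$ individuals.

**Objective:** maximize $\sigma(S)$.

Let $\mathrm{OPT}$ be the maximum. The *greedy algorithm* starts from the empty set and, $k$ times, adds a new individual that increases $\sigma$ the most.

**Theorem 1** *In both models of Section 2.2, with independent attempts:*

1. *The problem is NP-hard, even for $T=1$.*
2. *On every dynamic network, $\sigma$ is monotone and submodular, and the greedy algorithm attains at least $(1-1/e)\,\mathrm{OPT}$.*
3. *For $\varepsilon,\eta\in(0,1)$, the greedy algorithm with simulated values of $\sigma$ attains at least $(1-1/e-\varepsilon)\,\mathrm{OPT}$ with probability at least $1-\eta$. Its running time is polynomial in the input size, $1/\varepsilon$ and $\log(1/\eta)$.*

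## 4 Complexity

We use standard reductions in the manner of [10]. Let $T=1$ and let $G_1$ be an undirected graph without isolated vertices.

- In the Independent Cascade model, give every arc probability $1$. Then $\sigma(S)=n$ exactly when $S$ is a dominating set.
- In the Linear Threshold model, give every arc into $v$ weight $1/\deg(v)$. Then $\sigma(S)=n$ exactly when each $v\notin S$ has all its neighbors in $S$, that is, when $S$ is a vertex cover.

Dominating Set and Vertex Cover are NP-complete [5], which proves part 1.

It is also announced in [7], without proof, that the ratio $1-1/e$ cannot be improved. This is separate from Theorem 1 and follows from Feige's theorem [4]: unless P = NP, for no fixed $\varepsilon>0$ can a polynomial-time algorithm approximate the largest union of $k$ given sets within $1-1/e+\varepsilon$.

Indeed, given nonempty sets $C_1,\dots,C_T$ with $T\ge k$, create an individual for each set and $N=\lceil 2k/\varepsilon\rceil$ individuals for each element. In $G_t$, join the individual for $C_t$ to all copies of its elements by arcs of probability or weight $1$. If the sets represented in $S$ cover $c$ elements, and the best $k$ sets cover $c^*\ge1$, then $\sigma(S)\le k+Nc$ and $\mathrm{OPT}\ge Nc^*$. A ratio of $1-1/e+\varepsilon$ for spread would therefore give $c\ge(1-1/e+\varepsilon/2)c^*$.

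## 5 Approximation Algorithm

### 5.1 The Overall Approach

#### 5.1.1 Positive polynomials.

**Definition 2** *A polynomial in $x_1,\dots,x_n$ is* positive *if none of its coefficients is negative.*

Substituting positive polynomials into a positive polynomial gives a positive polynomial. On $\{0,1\}^V$ we have $x_v^2=x_v$, so a positive polynomial can always be made multilinear without changing its values or its positivity.

**Lemma 1** *Suppose that at each step $t$, given the past, the coordinates of $y_t$ are independent and $y_{t,v}$ has mean $q_{t,v}(y_{t-1})$, where the $q_{t,v}$ are positive polynomials not depending on $S$. Then there are constants $c_R\ge0$, for $R\subseteq V$, such that for every $S$,*
$$n-\sigma(S)=\sum_{R:\ R\cap S=\emptyset}c_R. \tag{1}$$

**Proof.** If $P$ is positive and multilinear, independence gives
$$\mathbb E\,P(y_t)=\mathbb E\,P\big(q_{t,1}(y_{t-1}),\dots,q_{t,n}(y_{t-1})\big)=\mathbb E\,P'(y_{t-1}),$$
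where $P'$ is again positive and multilinear. Start from $n-\sigma(S)=\mathbb E\sum_v y_{T,v}$ and apply this $T$ times. The result is a positive polynomial $\sum_R c_R\prod_{v\in R}y_{0,v}$, which is (1). ∎

#### 5.1.2 The algorithm.

We now run the classical greedy calculation [12] directly on (1). The algorithm never computes the coefficients $c_R$.

**Lemma 2** *If (1) holds with all $c_R\ge0$, then parts 2 and 3 of Theorem 1 hold.*

**Proof.** By (1), the gain from adding $v$ to $S$ is
$$\Delta_v(S)=\sigma(S\cup\{v\})-\sigma(S)=\sum_{R\ni v,\ R\cap S=\emptyset}c_R .$$
This is non-negative and does not increase as $S$ grows. Thus $\sigma$ is monotone and submodular. For an optimal set $O$, (1) also gives
$$\mathrm{OPT}-\sigma(S)\ \le\sum_{R\cap O\ne\emptyset,\ R\cap S=\emptyset}c_R\ \le\ \sum_{v\in O}\Delta_v(S).$$
So the best gain is at least $1/k$ of the gap $D=\mathrm{OPT}-\sigma(S)$. A choice whose gain is within $\varepsilon$ of the best leaves a gap of at most $(1-1/k)D+\varepsilon$. After $k$ such choices the gap is at most
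$$(1-1/k)^k\,\mathrm{OPT}+k\varepsilon\ \le\ (1/e+\varepsilon)\,\mathrm{OPT},$$
since $\mathrm{OPT}\ge k$. Taking $\varepsilon=0$ proves part 2.

For part 3, estimate each of the at most $n^2$ required values of $\sigma$ by averaging $m=\lceil2n^2\varepsilon^{-2}\ln(2n^2/\eta)\rceil$ fresh simulations. Each simulation takes $O(n^2T)$ arithmetic operations and random draws. By Hoeffding's inequality [9], an average of $m$ independent variables in $[0,n]$ misses its mean by more than $\varepsilon/2$ with probability at most $2e^{-m\varepsilon^2/(2n^2)}\le\eta/n^2$. Hence, with probability at least $1-\eta$, all estimates are within $\varepsilon/2$, and every choice is within $\varepsilon$ of the best. ∎

It remains to write down $q_{t,v}$. The independence required in Lemma 1 holds in both models, because at each step different individuals use separate, fresh trials or thresholds.

### 5.2 The Independent Cascade Model

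An individual is inactive after step $t$ if it was inactive before and every trial on it fails. Hence
$$q_{t,v}(x)=x_v\prod_u\big((1-p^t_{uv})+p^t_{uv}\,x_u\big),$$
which is positive.

### 5.3 The Linear Threshold Model

An individual is inactive after step $t$ if it was inactive before and its threshold exceeds the active weight $\sum_u b^t_{uv}(1-y_{t-1,u})$. Hence
$$q_{t,v}(x)=x_v\Big(\big(1-\sum_u b^t_{uv}\big)+\sum_u b^t_{uv}\,x_u\Big),$$
which is positive because $\sum_u b^t_{uv}\le1$.

Lemmas 1 and 2 now apply to both models, and Theorem 1 is proved. ∎

## 6 Thresholds Drawn Once

We turn to the other reading of the Linear Threshold model. Here $\theta_{t,v}=\theta_v$ for all $t$, with the $\theta_v$ independent and uniform on $(0,1]$. The reductions of Section 4 are unaffected.

### 6.1 Non-decreasing Weights

The recursion below is a time-dependent form of [15, Lemma 3.1]. Reading it as a statement about positive polynomials makes the path analysis of that paper unnecessary.

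**Theorem 2** *If thresholds are drawn once and each $b^t_{uv}$ is non-decreasing in $t$, then the conclusions of parts 2 and 3 of Theorem 1 hold.*

**Proof.** We show by induction on $t$, for all such networks at once, that $\mathbb E\,y_{t,v}$ is a positive polynomial in $y_0$. This is trivial for $t=0$.

For $t\ge1$, let primes denote the spread with $v$ deleted, started from $S\setminus\{v\}$ with the same thresholds. The two spreads agree for as long as $v$ is inactive. So $v\notin A_t$ exactly when $v\notin S$ and
$$\theta_v>\sum_{u\in A'_{s-1}}b^s_{uv}\qquad\text{for all }1\le s\le t.$$
These sums are non-decreasing in $s$, so only $s=t$ matters. Since $\theta_v$ is independent of the primed spread,
$$\mathbb E\,y_{t,v}=y_{0,v}\Big(\big(1-\sum_{u\ne v} b^t_{uv}\big)+\sum_{u\ne v}b^t_{uv}\,\mathbb E\,y'_{t-1,u}\Big).$$
By induction, this is a positive polynomial in $y_0$. Summing over $v$ at $t=T$ gives (1), and Lemma 2 applies. ∎

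With identical snapshots and $T=n$, this is the static Linear Threshold theorem of [10], obtained without its live-edge equivalence.

### 6.2 Arbitrary Weights

**Proposition 1** *If thresholds are drawn once and weights may decrease, the greedy algorithm has no positive constant approximation ratio. This holds even if $T=2$ and the weight entering each individual, summed over both steps, is at most $1$.*

**Proof.** Let $k\ge2$, $\beta=1/(k+2)$ and $N\ge k+2$. The individuals are $a$, $u_1,\dots,u_k$, pairs $c_i,d_i$ for $1\le i<k$, and $N$ targets.

- In $G_1$, $a$ has an arc of weight $2\beta$ to each target, and each $c_i$ has an arc of weight $1$ to $d_i$.
- In $G_2$, each $u_j$ has an arc of weight $\beta$ to each target.

A target outside $S$ ends up active with probability
$$\beta\max\big(2\,|S\cap\{a\}|,\ |S\cap\{u_1,\dots,u_k\}|\big).$$
The greedy algorithm first takes $a$, whose gain $1+2\beta N\ge3$ is strictly the largest. While its set consists of $a$ and some of the $c_i$, an unused $c_i$ has gain $2$ and every other individual has gain at most $1$. It therefore returns $\{a,c_1,\dots,c_{k-1}\}$, with spread $2k-1+2\beta N$.

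The set $\{u_1,\dots,u_k\}$ has spread $k+k\beta N$. As $N\to\infty$ the ratio of the two tends to $2/k$, and $k$ is arbitrary. ∎

## 7 Conclusions and Future Work

With independent attempts, the greedy guarantee on every dynamic network follows from one substitution and one formula for each model. The same proof covers any rule that satisfies the hypothesis of Lemma 1. With thresholds drawn once, the guarantee holds for non-decreasing weights and fails for arbitrary ones. We leave open which weaker conditions on the weights are enough.
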